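# Minimax Rates for Smoothed High-Quantile Regression When Outliers May Outnumber the Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convolution-smoothed regression at quantile level $1-\alpha$ when a fraction $\delta$ of the responses is arbitrary. For centered sub-Gaussian covariates and a small bandwidth, the estimation error is at most a constant times the distance between the conditional quantiles at levels $1-\alpha$ and $1-\alpha-Cu$. Here $u=\delta+(\alpha d/n)^{1/2}+d/n$, with $d=p$ in low dimensions and $d=s\log(ep/s)$ under sparsity $s$. The bound needs no density condition and remains valid when $\delta$ is much larger than $\alpha$. We give matching lower bounds for bounded covariates. For Gaussian covariates, we determine the minimax rate jointly in the quantile level, contamination ratio, sparsity and tail shape. Where the smoothed estimator misses this rate, it matches a lower bound for low-degree polynomial methods.

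**Keywords:** contaminated data, high-quantile regression, low-degree polynomials, minimax rate, quantile spacing

## 1 Introduction

Regression quantiles, introduced by Koenker and Bassett (1978), describe the tails of a response as well as its center. Their behavior at levels approaching one was determined in fixed dimension by Chernozhukov (2005). Sparse models were treated by Belloni and Chernozhukov (2011) at moderate levels and by Tang et al. (2024) at high levels. Convolution smoothing makes the loss differentiable while keeping it convex; see Fernandes et al. (2021), Tan et al. (2022) and He et al. (2023). All of these works concern clean data.

A regression at level $1-\alpha$ rests on about $n\alpha$ observations, so even a small contamination ratio $\delta$ can matter. This problem was taken up in *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination* (Anonymous, n.d.), hereafter SHQR. With $m_0$ a lower bound on the error density at the target quantile and $h$ the bandwidth, Theorems 3.3 and 3.7 of SHQR give the rates
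$$
\frac{\delta+h^2}{m_0^2}+\frac1{m_0}\sqrt{\frac{p\log n}{n}}
\qquad\text{and}\qquad
\frac{\sqrt s}{m_0^2}\Big\{\delta+\Big(\frac{\log p}{n}\Big)^{2/7}\Big\}
\tag{1}
$$
in low and high dimensions. The first requires $\delta+h^2\lesssim m_0^3$, and its Gaussian corollary assumes $\delta\lesssim\alpha^3$.

Sharper results on contaminated responses exist outside the high-quantile setting. Following Dalalyan and Thompson (2019), Chinot (2020) showed that the cost of contamination for convex Lipschitz losses is linear in $\delta$, under a local quadratic growth condition. For the check loss with curvature $m_0$, this gives errors of order $\{\delta+(d/n)^{1/2}\}/m_0$, where $d$ is the effective dimension. Diakonikolas et al. (2026) considered Gaussian errors and Gaussian covariates without sparsity. They found the minimax rate $(p/n)^{1/2}+\delta/\{\log(e+n\delta^2/p)\}^{1/2}$ and gave evidence that efficient algorithms cannot gain the logarithm. Neither result gives the correct dependence on a vanishing $\alpha$.

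In this paper we determine that dependence. We replace local strong convexity by a one-sided, piecewise linear lower bound on the loss, and obtain an error bound in terms of a quantile spacing. Under the assumptions of SHQR, and for the same estimators, both rates in (1) improve to
$$
\frac1{m_0}\Big(\delta+h^2+\sqrt{\frac{\alpha d}{n}}\Big).
$$
The general bound also covers $\delta\gg\alpha$ and $n\alpha\ll d$. In particular, with centered covariates the estimator does not break down when the outliers outnumber the tail observations. We then prove lower bounds for general tail shapes, and identify both the minimax rate and a computational threshold for Gaussian covariates.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix. We write $t^+=\max(t,0)$ and $t^-=(-t)^+$, and $\mathbb P_n$ for the sample average. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\gamma$ in Assumption 1, and they may change from line to line.

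## 2 High-Quantile Regression with Contaminated Responses

Let $(\mathbf x_i,\epsilon_i,o_i)$, $i=1,\ldots,n$, be independent and identically distributed, with $\mathbf x_i\in\mathbb R^p$. The outlier indicator $o_i$ is Bernoulli$(\delta)$ and independent of $(\mathbf x_i,\epsilon_i)$. We observe $(y_i,\mathbf x_i)$, where
$$
y_i=\langle\theta_0,\mathbf x_i\rangle+\epsilon_i\ \text{ if }o_i=0,\qquad \mathbf P(\epsilon_i>0\mid\mathbf x_i)=\alpha\in(0,1/2].
\tag{2}
$$
If $o_i=1$, then $y_i$ is arbitrary and may depend on the whole sample. The gross error model of Huber (1964), as used in SHQR, is the case where such responses are drawn independently from a conditional law given $\mathbf x_i$.

Let $\rho_{1-\alpha}(t)=(1-\alpha)t^++\alpha t^-$, and let $K$ be a symmetric probability density with $\mu_2=\int_0^\infty t^2K(t)\,dt<\infty$. For $h\ge0$, the smoothed loss $\phi_h(t)=\int\rho_{1-\alpha}(t+hy)K(y)\,dy$ is a primitive of $G_h-\alpha$. Here $G_h(t)=\int_{-\infty}^{t/h}K$ for $h>0$, and $G_0(t)=I(t>0)$. We let $\hat\theta_n$ be any minimizer of
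$$
\hat L_n(\theta)=\frac1n\sum_{i=1}^n\phi_h(y_i-\langle\theta,\mathbf x_i\rangle)+\lambda\|\theta\|_1
\tag{3}
$$
over $\mathbb R^p$ or over a subset containing $\theta_0$, such as the ball used in SHQR.

**Assumption 1.** *For some $\tau>0$ and $0<\gamma\le1$:*

(a) *$\mathbf E\exp\{\langle\nu,\mathbf x\rangle^2/(4\tau^2)\}\le2$ for every unit vector $\nu$;*

(b) *$\lambda_{\min}(\mathbf E\,\mathbf x\mathbf x^\top)\ge\gamma\tau^2$;*

(c) *$\mathbf E\,\mathbf x=0$.*

These conditions follow from Assumption 1(b) and (c) of SHQR. We impose nothing on the errors beyond (2). Their law enters through $S_h(t\mid\mathbf x)=\mathbf E\{G_h(\epsilon-t)\mid\mathbf x\}$, from which we define the smoothing error and the *spacing function*
$$
b_h=\operatorname*{ess\,sup}_{\mathbf x}|S_h(0\mid\mathbf x)-\alpha|,\qquad
\omega_h(v)=\inf\{w>0:S_h(-w\mid\mathbf x)-S_h(0\mid\mathbf x)\ge v\ \text{a.s.}\},
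$$
with $\inf\emptyset=\infty$. Thus $b_0=0$, and $\omega_0(v)$ is the distance one must move down from the target quantile to collect probability $v$. With $\bar b_h=\operatorname{ess\,sup}_{\mathbf x}\sup_t|S_h(t\mid\mathbf x)-S_0(t\mid\mathbf x)|$, the definitions give
$$
b_h\le\bar b_h,\qquad \omega_h(v)\le\omega_0(v+2\bar b_h).
\tag{4}
$$

We suppose that $\|\theta_0\|_0\le s$ for some $1\le s\le p$. For a confidence parameter $z>0$, put
$$
d=s\log(ep/s),\qquad \zeta=\frac{d+z}{n},\qquad u=\delta+b_h+\sqrt{\alpha\zeta}+\zeta .
\tag{5}
$$

## 3 Main Results

### 3.1 Error Bounds in Low Dimensions

In this subsection $s=d=p$ and $\lambda=0$.

**Theorem 3.1.** *Under Assumption 1, for every $h\ge0$, with probability at least $1-3e^{-z}$,*
$$
\|\hat\theta_n-\theta_0\|_2\le\frac C\tau\,\omega_h(Cu).
$$
*On the same event, the bound holds for every $\theta$ with $\hat L_n(\theta)\le\hat L_n(\theta_0)+u\,\omega_h(Cu)$.*

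The theorem requires no relation between $\delta$ and $\alpha$. By contrast, a sample quantile can be carried arbitrarily far once $\delta>\alpha$. The difference comes from centering: any wrong $\theta$ places the fit below the true quantile for a fixed fraction of the covariates, and there the bulk of the clean data resists it. Centering plays a related role when the outliers are independent of the covariates (d'Orsi et al., 2021), which we do not assume.

The last assertion makes exact optimization unnecessary. If $h>0$ and $K\le L$, the gradient of the loss is Lipschitz with constant $L_h=L\lambda_{\max}(\mathbb P_n\mathbf x\mathbf x^\top)/h$. After $k$ accelerated proximal gradient steps from $\theta^{(0)}$, the optimization error is at most $2L_h\|\theta^{(0)}-\hat\theta_n\|_2^2/(k+1)^2$ (Beck and Teboulle, 2009). One may stop when this falls below $u\,\omega_h(Cu)$.

We next specialize to the density conditions of SHQR.

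**Corollary 3.2.** *(Lipschitz Case) Suppose also that the conditional density $f_0(\cdot\mid\mathbf x)$ of $\epsilon$ is $\ell$-Lipschitz and $f_0(0\mid\mathbf x)\ge m_0$. If $\delta+\ell\mu_2h^2+\sqrt{\alpha\zeta}\le cm_0^2/\ell$, then with probability at least $1-3e^{-z}$,*
$$
\|\hat\theta_n-\theta_0\|_2\le\frac{C}{\tau m_0}\Big\{\delta+\ell\mu_2h^2+\sqrt{\frac{\alpha(p+z)}n}\Big\}.
$$

Compared with (1), the bias is smaller by a factor $m_0$ and the stochastic term by a factor $(\alpha/\log n)^{1/2}$. The restriction on $\delta$ is weaker, and there is no lower bound on $h$.

For specific tails the restriction disappears. In the next two corollaries $u_*=\delta+\sqrt{\alpha\zeta}+\zeta$, and we assume Assumption 1, $\alpha\le1/4$ and $u_*\le c$. The constants may also depend on $K$ and $\beta$, but not on $\alpha$.

**Corollary 3.3.** *(Gaussian Case) Let $\epsilon$ given $\mathbf x$ be standard normal, shifted to satisfy (2). If $h^2\le u_*$, then with probability at least $1-3e^{-z}$,*
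$$
\|\hat\theta_n-\theta_0\|_2\le\frac C\tau\,\frac{\log(1+u_*/\alpha)}{\sqrt{\log(1/\alpha)}} .
$$

**Corollary 3.4.** *(Generalized Pareto Case) Let $\epsilon$ given $\mathbf x$ be generalized Pareto with unit scale and index $\beta\ge-1$, shifted to satisfy (2). Suppose $h^2\le u_*$ if $\beta\ge-1/2$, and $h\le u_*$ otherwise. With probability at least $1-3e^{-z}$,*
$$
\|\hat\theta_n-\theta_0\|_2\le\frac C\tau\,\frac{\alpha^{-\beta}-(\alpha+u_*)^{-\beta}}{\beta},
$$
*where the last fraction means $\log(1+u_*/\alpha)$ when $\beta=0$.*

The corresponding results of SHQR assume $\delta\lesssim\alpha^3$ and $\delta\lesssim\alpha^{3(1+\beta)}$, whereas here $\delta$ may be a constant. For Gaussian errors and $\alpha\to0$, the estimator is consistent whenever $\log(1+u_*/\alpha)=o\{\sqrt{\log(1/\alpha)}\}$. This allows both $\delta/\alpha\to\infty$ and $n\alpha/p\to0$.

### 3.2 Error Bounds in High Dimensions

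**Theorem 3.5.** *Under Assumption 1, there is an absolute constant $C_1$ such that the following hold for every $h\ge0$.*

(a) *If $\lambda\ge C_1\tau u/\sqrt s$, then with probability at least $1-3e^{-z}$,*
$$
\|\hat\theta_n-\theta_0\|_2+\frac{\|\hat\theta_n-\theta_0\|_1}{\sqrt s}\le\frac C\tau\,\omega_h\Big(\frac{C\lambda\sqrt s}{\tau}\Big).
$$

(b) *Suppose $\delta+b_h\le\alpha$ and $n\alpha\ge s\log(ep)$. Take $\lambda=6C_1\tau\{\alpha\log(ep)/n\}^{1/2}$, which involves neither $s$ nor $\delta$. With probability at least $1-3/(ep)$,*
$$
\|\hat\theta_n-\theta_0\|_2\le\frac C\tau\,\omega_h\Big[C\Big\{\delta+b_h+\sqrt{\frac{\alpha s\log(ep)}n}\Big\}\Big].
$$

With the smallest $\lambda$ in part (a), the bound is again $C\tau^{-1}\omega_h(Cu)$, so Corollaries 3.2–3.4 hold with $d$ in place of $p$. This removes the factor $\sqrt s$ from the contamination term in (1) and raises the exponent $2/7$ to $1/2$. For clean Pareto errors and $\alpha\ge d/n$, the rate is $\alpha^{-1/2-\beta}(d/n)^{1/2}$. For comparison, Tang et al. (2024, Theorem 1) obtain $\alpha^{-1-\beta}\{s\log(p\vee n)/n\}^{1/2}$ for $\alpha>(s\log p/n)^{1/2}$, uniformly over nearby levels and with an intercept.

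Assumption 1(c) excludes an intercept, and the example of the sample quantile shows that it cannot simply be dropped. Fitting a slightly less extreme level restores the bound.

**Theorem 3.6.** *Assume only Assumption 1(a) and (b), and let $\gamma_0=\gamma^{3/2}/24$. Replace $\alpha$ by $\alpha+\kappa$ in the loss (3), where $Cu\le\kappa\le1/4$. Take $\lambda=\gamma_0\tau\kappa/\sqrt s$, or $\lambda=0$ if $s=p$. With probability at least $1-4e^{-z}$, every minimizer satisfies $\|\hat\theta_n-\theta_0\|_2\le C\tau^{-1}\omega_h(2\kappa)$.*

### 3.3 Optimality in Low and High Dimensions

Fix $0<\bar v\le1/4$ and a continuous, strictly increasing function $\Omega$ on $[0,\bar v]$ such that $\Omega(0)=0$ and $\Omega(v)/v$ is nonincreasing. Linear functions qualify, as do the Gaussian and generalized Pareto spacing functions above.

For a fixed covariate law, let $\mathcal P(\Omega)$ be the class of gross error models (2) with $\|\theta_0\|_0\le s$ and $\omega_0\le\Omega$ on $(0,\bar v]$. As usual in quantile regression, the error law may depend on $\mathbf x$. The minimax error $\mathcal M$ is the infimum of all $r$ for which some estimator is within Euclidean distance $r$ of $\theta_0$ with probability at least $9/10$ throughout $\mathcal P(\Omega)$. Put
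$$
u_0=\sqrt{\frac{\alpha d}n}+\frac dn,\qquad u_1=\delta+u_0,\qquad
\mathcal R_j=\min_{u_1\le v\le\bar v}\frac{\Omega(v)}{\sqrt{\log(ev/u_j)}}\quad(j=0,1).
$$
We assume $u_1\le c\bar v$ for a small enough $c$. Note that $\mathcal R_0\le\mathcal R_1\le\Omega(u_1)$.

**Theorem 3.7.** *Suppose Assumption 1(a) and (b) hold.*

(a) *For every covariate law, $c\mathcal R_0\le\tau\mathcal M\le C\Omega(u_1)$.*

(b) *If some coordinate of $\mathbf x$ is bounded in absolute value by $M\tau$, then $\tau\mathcal M\ge\Omega(\delta)/(8M)$.*

(c) *In the setting of* (b), *suppose that $\delta\ge u_0$, or that*
$$
\Omega(v)\ge c_0\,\Omega(u_0)\sqrt{\log(ev/u_0)}\quad\text{for }u_0\le v\le\bar v .
\tag{6}
$$
*Then $\mathcal M\asymp\Omega(u_1)/\tau$, with constants depending only on $\gamma$, $M$ and $c_0$.*

The upper bound is attained by the estimators of Sections 3.1 and 3.2 with any bandwidth such that $\bar b_h\le u_1$. By part (a), they are always within a factor $C\{\log(en/d)\}^{1/2}$ of the minimax error. Part (c) removes this factor for bounded designs, including those of Assumption 2 in SHQR, and for models with an intercept.

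Condition (6) always holds for linear $\Omega$. It holds for the tails in Corollaries 3.3 and 3.4 when $n\alpha\ge d$, or when $n\alpha\ge d\log(1/\alpha)$ if $\beta>0$. For $\Omega(v)=4v/m_0$, the errors constructed in the proof satisfy the density conditions of SHQR with $\ell=m_0^2/\alpha$. The terms $\delta/m_0$ and $(\alpha p/n)^{1/2}/m_0$ in Corollary 3.2 are therefore unimprovable under those conditions.

Unbounded covariates allow a faster rate, because a wrong slope is most visible at covariates with a large projection. We borrow this idea from the truncated regression depth of Diakonikolas et al. (2026). For $t>0$, with $0/0=0$, define
$$
\tilde\theta_n\in\operatorname*{arg\,min}_{\|\theta\|_0\le s}\ \sup_{\|\nu\|_2=1,\ \|\nu\|_0\le2s}\ 
\frac{\sum_iI(y_i>\langle\theta,\mathbf x_i\rangle)\,(\langle\nu,\mathbf x_i\rangle-\tau t)^+}{\sum_i(\langle\nu,\mathbf x_i\rangle-\tau t)^+}.
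\tag{7}
$$
The criterion takes finitely many values, so a minimizer exists.

**Theorem 3.8.** *Let $\mathbf x\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[\gamma\tau^2,\tau^2]$.*

(a) *$\mathcal M\asymp\mathcal R_0/\tau$, and (7) attains this rate for a suitable $t$.*

(b) *Take $\lambda=6C_1\tau u_1/\sqrt s$, or $\lambda=0$ if $s=p$. For every model in $\mathcal P(\Omega)$ and every $h$ with $\bar b_h\le u_1$, we have $\|\hat\theta_n-\theta_0\|_2\le C\mathcal R_1/\tau$ with probability at least $1-3e^{-4d}$.*

(c) *Let $\Sigma=\tau^2I_p$, $\delta\ge u_0$, and $n\le s^{k/4}$ for an integer $k\ge2$. Let $\nu$ be uniform on the unit sphere of the first $s$ coordinates. There are $c_k>0$ depending only on $k$, a model $P_0\in\mathcal P(\Omega)$ with $\theta_0=0$, and models $P_\nu\in\mathcal P(\Omega)$ with $\theta_0=c_k\mathcal R_1\nu/\tau$, such that*
$$
|\mathbf E_\nu\mathbf E_{P_\nu}f-\mathbf E_{P_0}f|\le2^{-k/2}\{\operatorname{var}_{P_0}(f)\}^{1/2}.
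$$
*This holds for every $P_0$-square-integrable statistic $f$ that is a polynomial of degree at most $\sqrt s/16$ in the covariates, with coefficients depending arbitrarily on the responses.*

When $\delta\le u_0$, we have $\mathcal R_0\asymp\mathcal R_1$ and the smoothed estimator is minimax. When $\delta\ge u_0$, an estimator with error $o(\mathcal R_1/\tau)$ would distinguish $P_0$ from $P_\nu$, which part (c) rules out for low-degree statistics. This is a standard form of evidence for computational hardness (Kunisky et al., 2019), though not a proof of it.

For $\alpha=1/2$, $s=p$ and linear $\Omega$, the rates $\mathcal R_0$ and $\mathcal R_1$ reduce to those of Diakonikolas et al. (2026), and $\mathcal R_1\asymp\Omega(u_1)$. At high quantiles all three can differ. For exponential tails with $\bar v=1/4$ and $d/n\le\alpha\le\delta\le\sqrt\alpha$,
$$
\Omega(u_1)\asymp\log(e\delta/\alpha),\qquad
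\mathcal R_1\asymp\sqrt{\log(e\delta/\alpha)},\qquad
\mathcal R_0\asymp\frac{\log(e\delta/\alpha)}{\sqrt{\log(e+\delta/u_0)}} .
$$
So a convex estimator does gain from the tails of the design here, which does not happen at the median.

## 4 Conclusion

The error of smoothed high-quantile regression is governed by one quantile spacing, in which contamination, smoothing and sampling each act as a shift of the level. This sharpens the bounds of SHQR, extends them to contamination ratios far above the tail probability, and leads to matching lower bounds. Two questions remain. For designs and regimes outside Theorems 3.7(c) and 3.8, the minimax rate is determined only up to a factor $\{\log(en/d)\}^{1/2}$. Also, our bounds cover all minimizers, but we do not extend the uniqueness and linear convergence statements of SHQR beyond their original conditions.

## Appendix: Technical Proofs

By rescaling $\mathbf x$, $\theta$ and $\lambda$, we take $\tau=1$. Define
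$$
N(\nu)=\max\{\|\nu\|_2,\ \|\nu\|_1/(4\sqrt s)\},\qquad T=\{\nu:N(\nu)\le1\},\qquad
\Gamma(t)=\inf_{\|\nu\|_2=1}\mathbf E(\langle\nu,\mathbf x\rangle-t)^+ .
$$
Let $Z=\langle\nu,\mathbf x\rangle$ for a unit vector $\nu$. Assumption 1(a) gives $\mathbf E|Z|\le2$, $\mathbf EZ^4\le32$ and $\mathbf E\cosh Z\le\mathbf Ee^{1+Z^2/4}\le6$. In particular $\Gamma(t)\le2$ for $t\ge0$. By Hölder's inequality and Assumption 1(b),
$$
\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}/(\mathbf EZ^4)^{1/2}\ge4\gamma_0 .
$$
Under Assumption 1(c) we have $\mathbf EZ^+=\mathbf E|Z|/2$, and hence $\Gamma(\gamma_0)\ge\gamma_0$.

### A.1 Two lemmas

**Lemma A.1.** *Let $(\mathbf x_i,W_i)$ be independent and identically distributed, with $|W|\le1$ and $\mathbf E(W^2\mid\mathbf x)\le a$. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Under Assumption 1(a), with probability at least $1-e^{-z}$,*
$$
\sup_{\nu\in T}\big|(\mathbb P_n-\mathbf E)\,W\varphi(\langle\nu,\mathbf x\rangle)\big|\le C_0(\sqrt{a\zeta}+\zeta),\qquad C_0=360 .
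$$

*Proof.* Let $D$ be $n$ times the supremum, and let $V=\sum_i\sigma_iW_i\mathbf x_i$ with independent random signs $\sigma_i$. We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12): for convex increasing $F$, a bounded set of vectors $t$, and 1-Lipschitz maps $\varphi_i$ vanishing at zero,
$$
\mathbf EF\Big(\tfrac12\sup_t\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big)\le\mathbf EF\Big(\sup_t\Big|\sum_i\sigma_it_i\Big|\Big).
$$
After symmetrization, apply it conditionally on the data with $t_i=W_i\langle\nu,\mathbf x_i\rangle$ and $\varphi_i(y)=W_i\varphi(y/W_i)$, taking $\varphi_i=0$ if $W_i=0$. For $\eta>0$ this gives
$$
\mathbf Ee^{\eta D/40}\le\mathbf E\exp\Big\{\frac\eta{10}\sup_{\nu\in T}\langle\nu,V\rangle\Big\}.
$$
Let $J$ index the $s$ largest entries of $V$ in absolute value. The other entries are at most $\|V_J\|_2/\sqrt s$ in absolute value, so $\sup_T\langle\nu,V\rangle\le5\|V_J\|_2$. Let $\mathcal N$ be a union of $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, with $|\mathcal N|\le\binom ps5^s\le e^{3d}$. Then $\|V_J\|_2\le2\max_{\mathcal N}\langle\nu,V\rangle$.

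For $\nu\in\mathcal N$ and $\eta\le1$,
$$
\mathbf E\cosh(\eta WZ)\le1+\eta^2\mathbf E(W^2\cosh Z)\le e^{6a\eta^2}.
$$
Hence $\mathbf Ee^{\eta D/40}\le\exp(3d+6na\eta^2)$. By Markov's inequality, $D/(40n)\le3\zeta/\eta+6a\eta$ with probability at least $1-e^{-z}$. Take $\eta=\min(1,\sqrt{\zeta/a})$. ∎

Given $v>0$ and $w>\omega_h(v)$, define from the clean errors
$$
A_i=G_h(\epsilon_i),\qquad
B_i=\frac{v\,\{G_h(\epsilon_i+w)-G_h(\epsilon_i)\}}{S_h(-w\mid\mathbf x_i)-S_h(0\mid\mathbf x_i)} .
$$
Then $0\le B_i\le G_h(\epsilon_i+w)-G_h(\epsilon_i)\le1$, and $\mathbf E(B^2\mid\mathbf x)\le\mathbf E(B\mid\mathbf x)=v$. This normalization is what makes upper bounds on the density unnecessary. Write $F(\Delta)=\hat L_n(\theta_0+\Delta)-\hat L_n(\theta_0)$ and $C_1=3C_0$.

**Lemma A.2.** *Under Assumption 1(a), with probability at least $1-2e^{-z}$, for all $\Delta\in\mathbb R^p$,*
$$
F(\Delta)\ge\mathbb P_n\,B(-\langle\Delta,\mathbf x\rangle-w)^+-C_1uN(\Delta)+\lambda(\|\Delta\|_1-2\sqrt s\|\Delta\|_2).
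\tag{8}
$$

*Proof.* For real $t$, the smoothed form of the identity of Knight (1998) is
$$
\phi_h(\epsilon_i-t)-\phi_h(\epsilon_i)=-(A_i-\alpha)t+\int_0^{-t}\{G_h(\epsilon_i+y)-G_h(\epsilon_i)\}\,dy .
$$
Since $G_h$ is nondecreasing, the integral is nonnegative, and its integrand is at least $B_i$ for $y\ge w$. The integral is therefore at least $B_i(-t-w)^+$. Since $0\le G_h\le1$, replacing $\epsilon_i$ by any other residual changes the left side by at most $|t|$. So the loss part of $F(\Delta)$ is at least
$$
\mathbb P_nB(-\langle\Delta,\mathbf x\rangle-w)^+-\mathbb P_n(A-\alpha)\langle\Delta,\mathbf x\rangle-\mathbb P_n\,o\,|\langle\Delta,\mathbf x\rangle| .
$$
The last two averages are positively homogeneous in $\Delta$, and on $T$ their means are at most $2b_h$ and $2\delta$. Apply Lemma A.1 with $(W,a)=(A-\alpha,\,2\alpha+b_h)$ and with $(W,a)=(o,\delta)$. On $T$, the sum of the two averages is then at most
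$$
2b_h+2\delta+C_0\{\sqrt{(2\alpha+b_h)\zeta}+\sqrt{\delta\zeta}+2\zeta\}\le C_1u .
$$
Finally, $\|\theta_0+\Delta\|_1-\|\theta_0\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2$ because $\|\theta_0\|_0\le s$. ∎

### A.2 Proofs for Sections 3.1 and 3.2

**Proposition A.3.** *Suppose Assumption 1(a) holds, and that either $s=p$ or $\lambda\sqrt s\ge C_1u$. Put $\bar u=u+\lambda\sqrt s$. Let $t>0$ satisfy $\Gamma(t)>0$, and let $v\ge C_2\bar u/\Gamma(t)^2$ for a large absolute constant $C_2$. With probability at least $1-3e^{-z}$, every $\Delta$ with $F(\Delta)\le u\,\omega_h(v)/t$ satisfies $N(\Delta)\le\omega_h(v)/t$.*

*Proof.* We may assume $\omega_h(v)<\infty$. Fix $w>\omega_h(v)$ and put $r=w/t$. Work on the event of Lemma A.2, intersected with that of Lemma A.1 for $W=B$ and $\varphi(y)=(-y-t)^+$. For $N(\nu)=1$, inequality (8) reads
$$
F(r\nu)/r\ge\mathbb P_nB(-\langle\nu,\mathbf x\rangle-t)^+-C_1u+\lambda(\|\nu\|_1-2\sqrt s\|\nu\|_2).
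$$
If $\|\nu\|_2<1$, then $\|\nu\|_1=4\sqrt s$, which is impossible for $s=p$. Dropping the first term gives $F(r\nu)/r\ge2\lambda\sqrt s-C_1u>u$.

If $\|\nu\|_2=1$, then
$$
F(r\nu)/r\ge v\Gamma(t)-C_0(\sqrt{v\zeta}+\zeta)-C_1\bar u .
$$
Here $\zeta\le\bar u\le v\Gamma(t)^2/C_2\le2v\Gamma(t)/C_2$ and $\sqrt{v\zeta}\le v\Gamma(t)/\sqrt{C_2}$. For large $C_2$, the right side is at least $v\Gamma(t)/2>u$.

Thus $F>ur$ on $\{N=r\}$. Since $F$ is convex and $F(0)=0$, also $F>ur$ on $\{N\ge r\}$. Hence $F(\Delta)\le u\,\omega_h(v)/t$ implies $N(\Delta)\le w/t$. The events on which this implication holds decrease as $w\downarrow\omega_h(v)$, and each has probability at least $1-3e^{-z}$, so their intersection does too. ∎

*Proof of Theorems 3.1 and 3.5.* Since $F(\hat\theta_n-\theta_0)\le0$, Theorems 3.1 and 3.5(a) follow from Proposition A.3 with $t=\gamma_0$.

For Theorem 3.5(b), take $z=\log(ep)$ and replace $s$ by the valid sparsity bound
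$$
s'=\min\big[p,\ \max\{s,\ \lceil n(\delta+b_h)^2/(\alpha z)\rceil\}\big].
$$
The hypotheses give $s'z/n\le2\alpha$, so the corresponding $\zeta$ is at most $2s'z/n\le4\alpha$. Hence $\sqrt{\alpha\zeta}+\zeta\le5\sqrt{\alpha s'z/n}$. If $s'<p$, then also $\delta+b_h\le\sqrt{\alpha s'z/n}$, and so $\lambda\sqrt{s'}\ge C_1u$. Proposition A.3 therefore applies whether or not $s'=p$, with $\bar u\le C(\delta+b_h+\sqrt{\alpha sz/n})$. ∎

*Proof of Theorem 3.6.* Changing the level adds $\kappa\,\mathbb P_n\langle\Delta,\mathbf x\rangle$ to $F(\Delta)$; call the result $F_\kappa(\Delta)$. Take $v=2\kappa$, $w>\omega_h(v)$, $t=\gamma_0/2$ and $r=w/t$. Since $y+2(-y-t)^+\ge|y|-2t$,
$$
\mathbf E\{\kappa\langle\nu,\mathbf x\rangle+B(-\langle\nu,\mathbf x\rangle-t)^+\}\ge\kappa\gamma_0(4\|\nu\|_2-1).
$$
Use (8), and apply Lemma A.1 to $W=\kappa$ and $W=B$, both with $a=2\kappa$. For $N(\nu)=1$ and $\lambda=\gamma_0\kappa/\sqrt s$, this yields
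$$
F_\kappa(r\nu)/r\ge\kappa\gamma_0\big(2\|\nu\|_2+\|\nu\|_1/\sqrt s-1\big)-C_1u-2C_0(\sqrt{2\kappa u}+u).
$$
The first bracket is at least one. If $s=p$ and $\lambda=0$, it is replaced by $4\|\nu\|_2-1=3$. In both cases the right side is positive when $\kappa\ge Cu$. Conclude by convexity and let $w\downarrow\omega_h(2\kappa)$, as before. ∎

*Proof of Corollary 3.2.* We have $S_h(t\mid\mathbf x)=\int S_0(t+hy\mid\mathbf x)K(y)\,dy$. Taylor's formula and the symmetry of $K$ give $\bar b_h\le\ell\mu_2h^2$. Integrating $f_0(t\mid\mathbf x)\ge m_0-\ell|t|$ to the right of zero gives $\alpha\ge m_0^2/(2\ell)$. Integrating to the left gives $\omega_0(v)\le2v/m_0$ for $v\le m_0^2/(2\ell)$. The hypothesis then implies $\sqrt{\alpha\zeta}\le\alpha$, so $\zeta\le\sqrt{\alpha\zeta}$. Now use (4) and Theorem 3.1. ∎

*Proof of Corollaries 3.3 and 3.4.* In both cases $\omega_0$ is concave on $[0,1/4]$, so $\omega_0(Cu_*)\le C\omega_0(u_*)$ for $C\ge1$.

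By Mills' ratio, the normal density at its upper $a$-quantile is of order $a\sqrt{\log(1/a)}$ for $a\le1/2$. Hence
$$
\omega_0(v)\asymp\int_\alpha^{\alpha+v}\frac{da}{a\sqrt{\log(1/a)}}\asymp\frac{\log(1+v/\alpha)}{\sqrt{\log(1/\alpha)}} .
$$
The density is Lipschitz, so $\bar b_h\le Ch^2$, and (4) applies.

In the generalized Pareto case, $\omega_0(v)=\int_\alpha^{\alpha+v}a^{-1-\beta}\,da$. The density is at most one, so $\bar b_h\le Ch$, which settles $\beta<-1/2$. For $\beta\ge-1/2$, the density is $(1+\beta)$-Lipschitz to the right of its lower endpoint, and this endpoint lies at least $1/2$ below the median. Whenever $S_0(t)\le1/2$, we therefore have $|S_0(t+y)-S_0(t)+f_0(t)y|\le Cy^2$ for all $y$, and so $|S_h(t)-S_0(t)|\le Ch^2$. Using this at $t=0$ and $t=-\omega_0(C'u_*)$, with $C'$ large, gives $b_h\le Cu_*$ and $\omega_h(Cu)\le\omega_0(C'u_*)$. ∎

### A.3 Proof of Theorem 3.7

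The upper bound follows from Theorem 3.6 with $z=4d$ and $\kappa=Cu_1$, together with (4) and $\Omega(Cv)\le C\Omega(v)$. For centered covariates it follows equally from Theorems 3.1 and 3.5. We turn to the lower bounds.

*Step 1: the clean laws.* Extend $\Omega$ beyond $\bar v$ by $\Omega(v)=v\Omega(\bar v)/\bar v$. Then $\Omega^{-1}(y)/y$ is nondecreasing, so $\Omega^{-1}$ is superadditive and $\Omega^{-1}(\eta y)\le\eta\,\Omega^{-1}(y)$ for $0\le\eta\le1$. Define
$$
\Lambda(t)=2\operatorname{sign}(t)\,\Omega^{-1}(2|t|),\qquad q_a(y)=\exp\{-y^+/a-y^-/(1-a)\}.
$$
The function $q_a$ is an asymmetric Laplace density with mass $a$ on $(0,\infty)$. For a parameter $\theta$, generate the clean response by
$$
\Lambda(y)=\Lambda(\langle\theta,\mathbf x\rangle)+\xi,\qquad \xi\sim q_\alpha\ \text{independent of }\mathbf x .
\tag{9}
$$
Then (2) holds. Any interval of length $\Omega(v)$ contains one of half that length on one side of zero. By superadditivity, $\Lambda$ increases across it by at least $\Lambda\{\Omega(v)/2\}=2v$. Hence, for $v\le1/4$,
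$$
\mathbf P\{-\Omega(v)<\epsilon\le0\mid\mathbf x\}\ge\mathbf P(-2v<\xi\le0)=(1-\alpha)\{1-e^{-2v/(1-\alpha)}\}\ge v ,
$$
so $\omega_0\le\Omega$. If $\Omega(v)=4v/m_0$, then $\epsilon=\xi/m_0$. Its density attains its maximum $m_0$ at zero and is $m_0^2/\alpha$-Lipschitz, as claimed in Section 3.3.

For $j=0,1$, we have $\Omega(v)\ge\mathcal R_j\sqrt{\log(ev/u_j)}$ for all $v\ge u_1$. Beyond $\bar v$, this holds because $v/\sqrt{\log(ev/u_j)}$ is increasing. It follows that $\Omega^{-1}(\mathcal R_jy)\le\max(u_1,u_je^{y^2})$ for $y\ge0$. Thus, for $0<\eta\le1/4$ and real $Z$,
$$
|\Lambda(\eta\mathcal R_jZ/8)|\le2\eta\max(u_1,\ u_je^{Z^2/16}).
\tag{10}
$$

*Step 2: the outliers.* We use the contamination to make many shifts indistinguishable at once, as in Diakonikolas et al. (2026, Section 3.2). Let $\delta'=\delta/\{2(1-\delta)\}$ and $\mathsf s(y)=\operatorname{sign}(y)(|y|-\delta')^+$. Then $\bar q_a(y)=(1-\delta)q_a\{\mathsf s(y)\}$ is a probability density, since $(1-\delta)(1+2\delta')=1$.

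As $q_\alpha$ is unimodal with mode zero, $\bar q_\alpha(y)\ge(1-\delta)q_\alpha(y-t)$ for $|t|\le\delta'$. Therefore $\bar q_\alpha\{y-\mathsf s(t)\}\ge(1-\delta)q_\alpha(y-t)$ for all $t$, and the difference has integral $\delta$. So the outlier law can be chosen to give the observed $\Lambda(y)$ the conditional density
$$
\bar q_\alpha(\cdot-\sigma),\qquad \sigma=\mathsf s\{\Lambda(\langle\theta,\mathbf x\rangle)\}.
\tag{11}
$$

For part (b), let $\theta$ equal $\pm\Omega(\delta)/(8M)$ in the bounded coordinate and zero elsewhere. Then $|\Lambda(\langle\theta,\mathbf x\rangle)|\le2\Omega^{-1}\{\Omega(\delta)/4\}\le\delta/2\le\delta'$. Thus $\sigma=0$ for both signs, the two data laws coincide, and (b) follows.

*Step 3: a divergence bound.* For $\alpha\le a<1$, let $\mathcal K(\sigma)$ be the Kullback–Leibler divergence of $\bar q_\alpha(\cdot-\sigma)$ from $\bar q_a$. With $Y\sim\bar q_\alpha$, we have $\mathbf E(Y-\delta')^+=(1-\delta)\alpha^2$ and $\mathbf E(Y+\delta')^-=(1-\delta)(1-\alpha)^2$. Therefore
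$$
\mathcal K(\sigma)=\frac{\mathbf E(Y+\sigma-\delta')^+}{a}+\frac{\mathbf E(Y+\sigma+\delta')^-}{1-a}-(1-\delta).
$$
Direct calculation, using $\bar q_\alpha\le1$, gives
$$
\mathcal K(0)=\frac{(1-\delta)(a-\alpha)^2}{a(1-a)},\qquad
\mathcal K'(0)=\frac{(1-\delta)(\alpha-a)}{a(1-a)},\qquad
\mathcal K''\le\frac1{a(1-a)} .
$$
Hence $\mathcal K(\sigma)\le(a-\alpha+|\sigma|)^2/\{a(1-a)\}$.

*Step 4: Fano's inequality.* The $s$-sparse vectors of the unit ball contain a $1/2$-separated set of size $J\ge\max(5,e^{d/8})$. Five such points lie on one axis, and a volume argument gives $2^s$ points, which suffices for $p<4s$. For $p\ge4s$, Massart (2007, Lemma 4.10) provides at least $\exp\{0.233\,s\log(p/s)\}$ binary vectors of weight $s$ with pairwise Hamming distances above $s/2$, which we divide by $\sqrt s$.

For $\nu$ in this set, take $\theta=\eta\mathcal R_0\nu/8$ with $\eta=1/4000$, and put $Z=\langle\nu,\mathbf x\rangle$. Since $\max(u_1,u_0e^{Z^2/16})\le\delta+u_0e^{Z^2/16}$, relations (10) and (11) give $|\sigma|\le2\eta u_0e^{Z^2/16}$.

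Choose $a=\alpha+\eta u_0$, so that $\eta(\alpha+u_0)\le a\le3/4$. We have $\mathbf Ee^{Z^2/8}\le\sqrt2$ and $u_0^2\le2(\alpha+u_0)d/n$. The divergence of the law of the sample from a reference law not depending on $\nu$ is thus
$$
n\,\mathbf E\mathcal K(\sigma)\le\frac{36\sqrt2\,\eta\,nu_0^2}{\alpha+u_0}\le102\,\eta d\le\frac{\log J}4 .
$$
By Fano's inequality, every test among these parameters errs with average probability at least $3/4-\log2/\log5>0.3$. Hence $\mathcal M\ge\eta\mathcal R_0/32$, which proves (a).

For (c), if $\delta\ge u_0$, then $\Omega(\delta)\ge\Omega(u_1)/2$. Otherwise (6) gives $\mathcal R_0\ge c_0\Omega(u_0)\ge c_0\Omega(u_1)/2$. ∎

We also verify the examples given for (6). If $n\alpha\ge d$, then $u_0\le2\alpha$, and concavity gives $\log(1+v/\alpha)\ge\{u_0/(2\alpha)\}\log(1+2v/u_0)$. This covers Gaussian and exponential tails. For $\beta<0$, the ratio $\Omega(v)/\Omega(u_0)$ is at least its value at $\beta=0$. For $\beta>0$, we have $\Omega(v)\asymp\alpha^{-\beta}\min(v/\alpha,1)$, so it suffices that $(u_0/\alpha)^2\log(e/u_0)\lesssim1$. This holds when $n\alpha\ge d\log(1/\alpha)$.

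### A.4 Proof of Theorem 3.8

Take $z=4d$, so that $\sqrt{\alpha\zeta}+\zeta\le5u_0$.

*Step 1: a bound for (7).* We claim that if $v\ge C\{\delta+u_0/\Gamma(t)^2\}$, then with probability at least $1-4e^{-4d}>9/10$,
$$
\|\tilde\theta_n-\theta_0\|_2\le\omega_0(v)/t .
\tag{12}
$$
We may assume $\omega_0(v)<\infty$, so $v\le1$. Fix $w>\omega_0(v)$ and define $A$ and $B$ with $h=0$. Put $\varphi_\nu=(\langle\nu,\mathbf x\rangle-t)^+$ and $m_\nu=\mathbf E\varphi_\nu\ge\Gamma(t)$.

The directions in (7) lie in $T$. Apply Lemma A.1 with $W=1$, $A-\alpha$, $o$ and $B$. The condition on $v$ gives $\delta\le v/C$, $u_0\le2vm_\nu/C$ and $\zeta\le5vm_\nu^2/C$. For large $C$ we obtain, uniformly in $\nu$,
$$
\tfrac12m_\nu\le\mathbb P_n\varphi_\nu\le\tfrac32m_\nu,\qquad
|\mathbb P_n(A-\alpha)\varphi_\nu|+\mathbb P_n\,o\,\varphi_\nu\le\tfrac1{10}vm_\nu,\qquad
\mathbb P_nB\varphi_\nu\ge\tfrac12vm_\nu .
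$$
Since $I(y_i>\langle\theta_0,\mathbf x_i\rangle)\le A_i+o_i$, the criterion in (7) at $\theta_0$ is at most $\alpha+v/5$.

Now let $\theta$ be $s$-sparse with $\|\theta-\theta_0\|_2\ge w/t$, and take $\nu=(\theta_0-\theta)/\|\theta_0-\theta\|_2$. Wherever $\varphi_\nu>0$, we have $\langle\theta-\theta_0,\mathbf x_i\rangle<-w$, and hence $I(y_i>\langle\theta,\mathbf x_i\rangle)\ge A_i+B_i-o_i$. The criterion at $\theta$ is then at least $\alpha+4v/15$, so $\theta$ is not a minimizer. Letting $w\downarrow\omega_0(v)$ proves (12).

*Step 2: parts (a) and (b).* For Gaussian covariates,
$$
\Gamma(t)\ge\sqrt\gamma\,\mathbf P\{N(0,1)>1+t/\sqrt\gamma\}\ge ce^{-t^2/\gamma}.
$$
Given $v\ge u_1$, the choice $t^2=(\gamma/2)\log(ev/u_j)$ therefore gives $u_j/\Gamma(t)^2\le Cv$.

For $j=0$, use (12). For $j=1$, use Proposition A.3 and (4), noting that $u\le6u_1$. In each case the error of the relevant estimator is at most $C\omega_0(C_3v)/\sqrt{\log(ev/u_j)}$, where $C_3\ge1$ depends only on $\gamma$.

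Let $v_*$ attain $\mathcal R_j$, and take $v=\max(u_1,v_*/C_3)$. Then $C_3v\le\bar v$, so $\omega_0(C_3v)\le C_3\Omega(v_*)$. Also $\log(ev_*/u_j)\le(1+\log C_3)\log(ev/u_j)$. The error is thus at most $C\mathcal R_j$. Together with Theorem 3.7(a), this proves (a) and (b).

*Step 3: the models for part (c).* We use moment matching, in the manner of Diakonikolas et al. (2017, 2026) and Damian et al. (2024). Let $Z=\langle\nu,\mathbf x\rangle\sim N(0,1)$, and let $H_0,H_1,\ldots$ be the orthonormal Hermite polynomials. The Gram matrix of $H_0,\ldots,H_{k-1}$ restricted to $[-1,1]$ is invertible. Hence there are functions $\psi_0,\ldots,\psi_{k-1}$, bounded by some $M_k\ge1$, with $\mathbf E\psi_j(Z)H_l(Z)=I(j=l)$ for $j,l<k$.

Put $\eta=1/(10kM_k)$ and $c_k=\eta/8$, and write $\Lambda_Z=\Lambda(c_k\mathcal R_1Z)$. By (10) and $u_1\le2\delta$, we have $(\mathbf E\Lambda_Z^2)^{1/2}\le5\eta\delta$. Define
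$$
g_j(y)=\mathbf E\big[\{q_\alpha(y-\Lambda_Z)-q_\alpha(y)\}H_j(Z)\big].
$$
Then $\int g_j=0$. Since $\int|q_\alpha'|=2$, the Cauchy–Schwarz inequality gives $\int|g_j|\le10\eta\delta$. So there is a probability density $g$ with $\delta g\ge M_k\sum_{j<k}|g_j|$.

Under $P_0$, let $\Lambda(y)$ be independent of $\mathbf x$ with density $\pi_0=(1-\delta)q_\alpha+\delta g$. Under $P_\nu$, let its conditional density be
$$
\pi(\cdot\mid Z)=(1-\delta)q_\alpha(\cdot-\Lambda_Z)+\Big\{\delta g-(1-\delta)\sum_{j<k}\psi_j(Z)g_j\Big\}.
$$
The term in braces is nonnegative and has integral $\delta$. By (9), these models belong to $\mathcal P(\Omega)$ and have the stated parameters.

By construction, $\mathbf E[\{\pi(\cdot\mid Z)-\pi_0\}H_l(Z)]=0$ for $l<k$. The case $l=0$ shows that $y$ has the same marginal law under all the models. The other cases show that $\chi_l(y)=\mathbf E_{P_\nu}\{H_l(Z)\mid y\}$ vanishes for $1\le l<k$. For every $l$, the function $\chi_l$ does not depend on $\nu$, and $\mathbf E\chi_l^2\le1$ by Jensen's inequality.

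*Step 4: the low-degree bound.* For a multi-index $\mathbf a$ with $|\mathbf a|=l$, the product Hermite polynomial $H_{\mathbf a}$ satisfies
$$
\mathbf E_{P_\nu}\{H_{\mathbf a}(\mathbf x)\mid y\}=(l!/\mathbf a!)^{1/2}\nu^{\mathbf a}\chi_l(y).
$$
Expand $f$ in the Hermite basis of $(\mathbf x_1,\ldots,\mathbf x_n)$, with coefficients depending on the responses. The term of degree zero has the same mean under all the models. The squared norms of the other coefficients sum to at most $\operatorname{var}_{P_0}(f)$. Let $D=\sqrt s/16$, and let $\nu'$ be an independent copy of $\nu$. The Cauchy–Schwarz inequality and the multinomial theorem give
$$
(\mathbf E_\nu\mathbf E_{P_\nu}f-\mathbf E_{P_0}f)^2\le\operatorname{var}_{P_0}(f)\sum_{1\le l_1+\cdots+l_n\le D}\mathbf E\langle\nu,\nu'\rangle^{l_1+\cdots+l_n}\prod_{i=1}^n\mathbf E\chi_{l_i}^2 .
$$
Only tuples whose nonzero entries are all at least $k$ contribute, and at most $2^{m-1}n^{m/k}$ of these have sum $m$. Moreover $0\le\mathbf E\langle\nu,\nu'\rangle^m\le(m/s)^{m/2}$. Since $n^{1/k}\le s^{1/4}$, the sum is at most
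$$
\frac12\sum_{m\ge k}\big(2n^{1/k}\sqrt{D/s}\big)^m\le\frac12\sum_{m\ge k}2^{-m}=2^{-k}.
$$
This proves (c). ∎

## References

Anonymous (n.d.). Smoothed high-quantile regression in low and high dimensions under data contamination. Manuscript.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, **2**, 183–202.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, **39**, 82–130.

Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, **33**, 806–839.

Chinot, G. (2020). ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. *Electronic Journal of Statistics*, **14**, 3563–3605.

Dalalyan, A. S. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *Advances in Neural Information Processing Systems*, **32**.

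Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. In *Conference on Learning Theory*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *IEEE Symposium on Foundations of Computer Science*.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In *International Conference on Machine Learning*.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics*, **39**, 338–357.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, **232**, 367–388.

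Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, **35**, 73–101.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, **26**, 755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *Journal of the Royal Statistical Society Series B*, **84**, 205–233.

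Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.
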